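# Frequency combs in pure simplicial complexes with slow Hebbian plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hebbian rule on a simplex is meant to reward oscillators that are in phase. We ask which simplices it retains when the oscillators run at different frequencies. The setting is the all-to-all pure $d$-simplicial Kuramoto model with many oscillators, uniformly distributed natural frequencies and slow learning. Among states made of uniformly rotating macroscopic clusters, a second frequency is impossible below $2^{d-1}$ times the desynchronization coupling. Above this value there are solutions with arbitrarily many, exactly equally spaced frequencies. For triads at sufficiently strong coupling, we construct such combs that are exponentially stable in a range of learning rates that depends on the comb but not on the system size. At one fixed coupling, they can spread a fixed fraction of the oscillators evenly over arbitrarily many lines.

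---

Many-body coupling changes how oscillators lose synchrony. Purely triadic interactions make desynchronization abrupt and create a large family of locked states [1,2]. Kachhvah and Jalan [3] let the weights of triads and tetrads follow a Hebbian rule, and computed the coupling at which the locked state collapses. Later simulations of the triadic model, at a learning rate of order one, found just a synchronous and an asynchronous regime [4]. The coherent states in these works have a single frequency.

Pairwise plasticity [5] is known to support clusters with different frequencies [6,7]. Three frequencies can also obey an integer relation while no two of them lock [8]. Such relations have been studied for oscillators and communities whose natural frequencies are placed near a resonance [9,10], and mode locking has been found for nearly equidistant natural frequencies [11]. Closest to our question is work on the Kuramoto model with inertia. There, self-organized locking of three clusters of identical oscillators was established by numerical continuation [12], and higher-order clusters at rational frequency ratios were observed in heterogeneous populations [13].

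In this Letter we show that the Hebbian rule of [3] can sustain a frequency comb although the natural frequencies have a flat distribution. A triad keeps its weight only if its three frequencies form an arithmetic progression, and the surviving triads hold that progression in place. We locate the exact coupling at which states with several macroscopic clusters appear, and we prove that triadic combs with arbitrarily many lines can be attractors.

**Adaptive $d$-simplex interaction:** Let $d\ge2$. For $J=(j_1,\dots,j_d)\in\{1,\dots,N\}^d$ put $\phi_{iJ}(x)=x_{j_1}+\dots+x_{j_d}-dx_i$. For $d=2,3$, the all-to-all model of [3] is
$$
\dot\theta_i=\omega_i+\frac K{N^d}\sum_JB_{iJ}\sin\phi_{iJ}(\theta),\qquad
\dot B_{iJ}=\mu\,[\cos\phi_{iJ}(\theta)-B_{iJ}].\tag{1}
$$
Here the weights are measured in units of $\varepsilon/\mu$, the ratio of the enhancement and saturation rates, and $K=\lambda\varepsilon/\mu$. The $\omega_i$ are independent and uniform on $[-1,1]$. Slow learning means $\mu\to0$ at fixed $K$. All norms are maximum norms, and "with high probability" refers to $N\to\infty$. Define
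$$
r(s)=\int_0^1\cos\Big(\frac1d\arcsin (sy)\Big)dy,\qquad K_c=\frac2{r(1)^d}.
$$
Since $r(1)=\frac{d^2}{d^2-1}\cos\frac\pi{2d}$, we have $K_c=9/4$ for triads and $K_c\approx2.16$ for tetrads. These are the desynchronization points of [3].

Given $\Omega\in\mathbb R^N$, call a simplex $(i,J)$ *resonant* if $\phi_{iJ}(\Omega)=0$. A *cluster state* is a family of solutions of (1), with $\mu\to0$, such that
$$
\sup_{t\ge0}\|\theta^\mu(t)-\Omega^\mu t-\xi\|\to0,\qquad\Omega^\mu\to\Omega,
$$
where $\Omega^\mu$ and $\Omega$ have the same resonant simplices. Its *clusters* are the level sets of $\Omega$. The *mass* of a cluster is the fraction of the oscillators that it contains.

Integrating the weight equation shows that at late times the weights are within $o(1)$ of $B^0$, where $B^0_{iJ}=\cos\phi_{iJ}(\xi)$ on resonant simplices and $B^0_{iJ}=0$ on the others. Averaging the phase equation in time then gives
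$$
\Omega_i=\omega_i+\frac K{2N^d}\sum_{J:\ \phi_{iJ}(\Omega)=0}\sin2\phi_{iJ}(\xi).\tag{2}
$$

Call a cluster *free* if its frequency is not the mean of $d$ cluster frequencies other than $d$ copies of itself. The slowest and the fastest clusters are always free. For $d=2$, sets whose other points are all midpoints are the mediated sets of Reznick [14].

**A second critical coupling:**

**Theorem 1.** *Fix $d\ge2$, $K>0$ and $\delta>0$. With high probability, every cluster state whose free clusters have mass at least $\delta$ has at most $(K/K_c)^{1/(d-1)}$ free clusters. All its frequencies are rational convex combinations of the free ones.*

Such a state therefore has a single frequency if $K<2^{d-1}K_c$. Its frequencies lie in one arithmetic progression if $K<3^{d-1}K_c$. The first of these thresholds is sharp, and beyond it the number of clusters is unbounded. Below, "periodic" means periodic up to a common rotation of the phases.

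**Theorem 2.** *Let $d\ge2$ and $K>2^{d-1}K_c$, and let $n$ be coprime to $d$. There is $\delta>0$ such that, with high probability, (1) has a periodic cluster state with exactly $n+1$ equally spaced frequencies and all masses at least $\delta$. It exists for all $\mu$ below a positive bound that may depend on the sample.*

**Stable combs and their triadic weights:** For triads at strong coupling we also obtain stability, uniformly in $N$.

**Theorem 3.** *Let $d=2$. There is an absolute constant $K_1$, and for each $K\ge K_1$ a constant $c=c(K)>0$, with the following property. Let $n$ be odd, and let $T\subset\{1,\dots,n-1\}$ be nonempty and invariant under doubling modulo $n$. Let $\kappa$ be the distance from $T/n$ to $\{0,1\}$, and let*
$$0<\beta\le c\min(1/n,\kappa^2).$$
*Then there is $\mu_0>0$, independent of $N$, such that with high probability (1) has a periodic cluster state that is exponentially orbitally stable, modulo common rotation, for all $0<\mu<\mu_0$. Its frequencies are $v^\mu+a\nu^\mu$ with $\nu^\mu>0$ and $a\in T\cup\{0,n\}$. Each cluster $a\in T$ has mass $\beta+o(1)$ as $N\to\infty$.*

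We call the clusters $0$ and $n$ the *ends*, and the others the *teeth*. The choice $T=\{1,\dots,n-1\}$ gives a stable comb with no line missing.

The teeth need not become a negligible part of the population as their number grows. Take $n=2^p-1$, and delete every doubling orbit that comes within $\sqrt n$ of $0$ or $n$. Each orbit has at most $p$ points, so $|T|\ge n-1-2p\sqrt n$, while $\kappa^2\ge1/n$. Hence $\beta=c/n$ is allowed, and for large $p$ the teeth have total mass at least $c/2$.

In these states every nonresonant weight is $O(\mu)$. Yet every tooth belongs to triads of weight close to $1$ whose three oscillators all have different frequencies.

**Analytical discussion:** For a cluster $\mathcal C_a$ of frequency $v_a$, put
$$
Z_a=\frac1N\sum_{j\in\mathcal C_a}e^{2\mathrm i\xi_j},\qquad
H_a=\sum_{v_{b_1}+\dots+v_{b_d}=dv_a}Z_{b_1}\cdots Z_{b_d}.
$$
Then (2) reads
$$
\omega_i-v_a=\frac K2\,\mathrm{Im}\big(\overline{H_a}\,e^{2d\mathrm i\xi_i}\big),\qquad i\in\mathcal C_a.\tag{3}
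$$
We will use that $sr(s)^d$ is strictly increasing on $(0,1]$. Indeed, $sr'=\cos(\frac1d\arcsin s)-r$, so
$$
(sr^d)'\ge r^{d-1}\Big[d\cos\frac\pi{2d}-(d-1)\Big]>0.\tag{4}
$$

*Mass of a free cluster (proof of Theorem 1):* Consider a free cluster of mass $m\ge\delta$, frequency $v$ and amplitude $Z$. Here $H=Z^d$, so (3) becomes $\omega_i-v=h\sin(du_i)$, where $h=K|Z|^d/2$ and $u_i=2\xi_i-\arg Z$. On any branch of this equation,
$$
|\omega_i-v|\le h,\qquad \cos u_i\le\cos\Big(\frac1d\arcsin\frac{|\omega_i-v|}h\Big).
$$

By the Glivenko–Cantelli theorem, the oscillators with $|\omega_i-v|\le y$ have mass at most $y+o(1)$, uniformly in $v$ and $y$. So $m\le h+o(1)$. With $s=\min(1,m/h)$, integration over level sets gives
$$
|Z|=\frac1N\sum_i\cos u_i\le\int_0^{\min(m,h)}\cos\Big(\frac1d\arcsin\frac yh\Big)dy+o(1)\le m\,r(s)+o(1).
$$
Using (4), we obtain
$$
m-o(1)\le sh\le\frac K2m^d\,s\,r(s)^d+o(1)\le\frac K{K_c}m^d+o(1).
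$$
Thus $m\ge(K_c/K)^{1/(d-1)}-o(1)$. The masses sum to at most one and the number of free clusters is an integer, so the stated bound follows.

For each nonfree cluster, choose one nontrivial relation $dv_a=v_{b_1}+\dots+v_{b_d}$. Let a Markov chain jump from $a$ to a uniformly chosen $b_l$. Some $v_{b_l}$ exceeds $v_a$, so the chain almost surely reaches a free cluster. Its frequency is a martingale and its absorption probabilities are rational. This proves the second assertion. ∎

*Building the comb:* The tooth $a$ will be held by $d-1$ oscillators of the ends together with one oscillator of the tooth $a'=da\bmod n$. Its locking range is then proportional to $\beta$, and so is the spread of its natural frequencies. This is why further teeth require no further coupling.

**Lemma 1.** *Fix $m_0,m_n>0$ with sum one. For $e\in\{0,n\}$ fix $0<z_e\le m_e$ with $Kz_e^d>K_cm_e$, taking $z_e=m_e$ unless $d=2$. There is $c>0$, depending only on $d$, $K$ and these four numbers, for which the following holds. Let $n$ be coprime to $d$, let $T\subset\{1,\dots,n-1\}$ be invariant under $a\mapsto a'$, and let $0<n\beta\le c$. With high probability, (2) has a solution with frequencies $v_0+a\nu$, $a\in T\cup\{0,n\}$, where $\frac12\le n\nu\le2$ and each tooth has mass $\beta+o(1)$.*

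*Proof.* Cut $[-1,1]$ into a left interval of length $2m_0$ and a right interval of length $2m_n$. Give the oscillators in interval $e$ independent signs $\sigma_i=\pm1$ with mean $z_e/m_e$. For the end $e$, try
$$
e^{2\mathrm i\xi_i}=\sigma_ie^{\mathrm iu_i},\qquad u_i=\frac1d\arcsin\frac{\omega_i-v_e}{h_e}.
$$
Since $\sigma_i^d=1$, this solves (3) provided that
$$
\frac1N\sum_{i\in\mathcal C_e}\sigma_i\sin u_i=0,\qquad
h_e=\frac K2\Big(\frac1N\sum_{i\in\mathcal C_e}\sigma_i\cos u_i\Big)^d.\tag{5}
$$

First replace the sums by their expectations over the whole interval. Then (5) is solved by taking $v_e$ to be the midpoint and $h_e=m_e/s$, where $sr(s)^d=2m_e/(Kz_e^d)$. The hypothesis gives $s<1$. The Jacobian in $(v_e,h_e)$ is diagonal by symmetry and invertible by (4).

Next, for $(x_0,x_n)$ in a small square about the two midpoints, remove the windows of half-width $\beta$ centred at $x_0+\frac an(x_n-x_0)$, $a\in T$. They are disjoint if $c$ is small. Their removal changes the expected equations by $O(n\beta)$ in $C^1$. The solution $(v_0,v_n)$ therefore persists, stays in the square, and depends continuously on $(x_0,x_n)$. By Brouwer's theorem we can arrange that $(v_0,v_n)=(x_0,x_n)$.

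Let the oscillators in the windows form the teeth, and let the others form the ends. Passing to the sample changes (5) by $o(1)$ in $C^1$. So the ends are locked, with $Z_e>0$. Put $\nu=(v_n-v_0)/n$ and $v_a=v_0+a\nu$. Then $n\nu$ is close to $1$, and $|\omega_i-v_a|\le1.05\beta$ on tooth $a$. Also $\frac K2Z_e^{d-1}=h_e/Z_e>1$, so
$$
\Lambda:=\frac{dK}2\min_eZ_e^{d-1}\ge2.
$$

It remains to lock the teeth. Let $\zeta_a$ be $Z_a$ divided by the mass of tooth $a$, and let $(\zeta_a)_{a\in T}$ range over the polar box
$$
0.8\le|\zeta_a|\le1,\qquad|\arg\zeta_a|\le2/\Lambda.
$$
Every term of $H_a$ contains a tooth, because $n\nmid da$. The terms containing at least two teeth sum to $O(n\beta^2)$. Hence, with $l=\lfloor da/n\rfloor$,
$$
H_a=\beta\,d\binom{d-1}lZ_0^{d-1-l}Z_n^l\,\big[\zeta_{a'}+O(n\beta)+o(1)\big].
$$
For small $c$ this gives $\frac K2|H_a|\ge0.75\Lambda\beta$ and $|\arg H_a|\le2.4/\Lambda$. Solve (3) by
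$$
2\xi_i=\frac1d\Big[\arg H_a+\arcsin\frac{2(\omega_i-v_a)}{K|H_a|}\Big].
$$
The argument of the arcsine has modulus at most $1.4/\Lambda\le0.7$, so the arcsine has modulus at most $1.56/\Lambda$. Thus $|2\xi_i|\le2/\Lambda$, and within each tooth the angles $2\xi_i$ lie within $0.39$ of a common value. Recomputing the $\zeta_a$ from these phases therefore maps the box continuously into itself. A Brouwer fixed point completes the solution. ∎

*Positive learning rate:* At $\mu=0$, a solution of (2) gives the exact solution $\theta=\Omega t+\xi$, $B=B^0$ of (1). We continue it by averaging over the fast cycle, following Pontryagin and Rodygin [15]. The nonresonant weights cannot be neglected here. A small such weight shakes the phases, and the shaking feeds back on the weight at the same order as its decay.

Let $\mathbf a\in\mathbb Z^N$ be the vector of cluster labels. Put $V=\mathrm{span}(\mathbf 1,\mathbf a)$, $k_{iJ}=\phi_{iJ}(\mathbf a)$ and $\alpha_{iJ}=\phi_{iJ}(\xi)$. Define
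$$
(\Gamma y)_i=-\frac K{N^d}\sum_{k_{iJ}=0}\cos^2\!\alpha_{iJ}\;\phi_{iJ}(y),\qquad
(G_0y)_i=-\frac K{N^d}\sum_{k_{iJ}=0}\sin^2\!\alpha_{iJ}\;\phi_{iJ}(y).
$$
Both operators vanish on $V$. For $1\le k\le dn$ and $y\in(\mathbb C^2)^N$, define
$$
(G_ky)_i=-\frac K{2N^d}\sum_{|k_{iJ}|=k}q_{iJ}q_{iJ}^{\mathsf T}\,\phi_{iJ}(y),\qquad
q_{iJ}=\begin{pmatrix}\operatorname{sgn}(k_{iJ})\cos\alpha_{iJ}\\ \sin\alpha_{iJ}\end{pmatrix}.
$$
With $R=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, set
$$
L_0(\tau)=\tau\Gamma-G_0\ \text{ on }\mathbb C^N/V,\qquad
L_k(\tau)=\tau(\Gamma+k\nu R)-G_k\ \text{ on }(\mathbb C^2)^N.
$$

**Lemma 2.** *Take a solution of (2) given by Lemma 1.*

*(a) If $\ker\Gamma=V$ and every $L_k(1)$ is invertible, then it continues to a periodic cluster state, with $\Omega^\mu\in V$, for all small $\mu$.*

*(b) Suppose that $\|L_k(\tau)^{-1}\|\le M$ for all $k$ and all $\operatorname{Re}\tau\ge1$, and that $\|(s+\Gamma)^{-1}\|\le M$ on $\mathbb C^N/V$ for $\operatorname{Re}s\ge0$. Then this state exists and is exponentially stable for $0<\mu<\mu_0(d,K,n,M)$.*

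*Proof.* The matrix $-\Gamma$ generates a Markov chain. Its zero eigenvalue is therefore semisimple, and the other eigenvalues of $\Gamma$ have positive real part.

Write $\theta=\xi+\chi\mathbf 1+\psi\mathbf a+x$, where $x$ has zero mean on each end. The equations do not involve $\chi$ and are $2\pi$-periodic in $\psi$. Near $(x,B)=(0,B^0)$ we have $\dot\psi\approx\nu$, so $\psi$ can serve as time. The period map has the form
$$
(x,B)\mapsto\big(F(x,B,\mu),\ B+\mu\Phi(x,B,\mu)\big).
$$
The derivatives of $F$ and $\Phi$ up to second order are bounded independently of $N$, on a neighbourhood whose size is also independent of $N$. At $(0,B^0,0)$ we have $F=0$, $\Phi=0$ and $F_x=e^{-2\pi\Gamma/\nu}$, acting modulo $V$.

For $\mu=0$ and frozen weights $B$ near $B^0$, there is thus a unique nearby periodic orbit. On it, $\Phi$ equals the period times $\langle\cos\phi\rangle_B-B$, where brackets denote the time average. Consequently
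$$
\Phi_B+\Phi_x(1-F_x)^{-1}F_B=\frac{2\pi}\nu(\mathcal M-1),\qquad
\mathcal M=D_B\langle\cos\phi\rangle_B\big|_{B^0}.\tag{6}
$$

To compute $\mathcal M$, let $B=B^0+b$. The orbit is $\theta=(\Omega+\delta\Omega)t+\xi+y(t)$, with $\delta\Omega\in V$ and $y$ periodic. To first order,
$$
\delta\Omega_i+\dot y_i+(\Gamma y)_i=\frac K{N^d}\sum_Jb_{iJ}\sin(k_{iJ}\nu t+\alpha_{iJ}),
$$
$$
(\mathcal Mb)_{iJ}=-\big\langle\sin(k_{iJ}\nu t+\alpha_{iJ})\,\phi_{iJ}(y)\big\rangle.
$$
Expanding $y$ in $\sin k\nu t$ and $\cos k\nu t$ shows that $\mathcal M$ is block diagonal in $k=|k_{iJ}|$, with blocks $U_kE_k^{-1}W_k$. For $k\ge1$,
$$
E_k=\Gamma+k\nu R,\qquad (W_kb)_i=\frac K{N^d}\sum_{|k_{iJ}|=k}b_{iJ}q_{iJ},\qquad
(U_ky)_{iJ}=-\tfrac12q_{iJ}^{\mathsf T}\phi_{iJ}(y).
$$
For $k=0$, take $E_0=\Gamma$ modulo $V$, replace $q_{iJ}$ by $\sin\alpha_{iJ}$, and omit the factor $\frac12$. In all cases $W_kU_k=G_k$, so
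$$
(\tau-U_kE_k^{-1}W_k)^{-1}=\tau^{-1}\big[1+U_kL_k(\tau)^{-1}W_k\big].\tag{7}
$$

Under (a), the operator (6) is invertible. The implicit function theorem then solves $F=x$, $\Phi=0$ with $(x,B-B^0)=O(\mu)$. Along this solution $x$, $\dot\chi$ and $\dot\psi$ are periodic. Hence $\Omega^\mu\in V$ and $\theta=\Omega^\mu t+\xi+O(\mu)$, uniformly in time.

Under (b), all these estimates are uniform in $N$. Cauchy's integral formula also bounds $(\varrho-F_x)^{-1}$ uniformly for $|\varrho|\ge1$. Suppose that the orbit has a multiplier with $|\varrho|\ge1$. Then $(\varrho-1)/\mu$ is an eigenvalue of the bounded operator $\Phi_B+\Phi_x(\varrho-F_x)^{-1}F_B$. So $\varrho-1=O(\mu)$, and this operator is within $O(\mu)$ of (6). Moreover, $|\varrho|\ge1$ forces $\operatorname{Re}(\varrho-1)/\mu\ge-O(\mu)$. For small $\mu$ this contradicts the bound that (7) gives on $(\tau-\mathcal M)^{-1}$ in $\operatorname{Re}\tau\ge1$. ∎

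*Proof of Theorem 2:* Apply Lemma 1 with $m_e=z_e=\frac12$ and $T=\{1,\dots,n-1\}$. Its hypothesis is exactly $K>2^{d-1}K_c$. We show that the conditions of Lemma 2(a) hold almost surely.

Fix one of the finitely many label vectors, and take $\xi$ modulo $V$. Equation (2) defines a smooth map $(\xi,v_0,\nu)\mapsto\omega$ between $N$-dimensional spaces. Its critical points are those at which $L_0(1)$ is singular, and their image is null by Sard's theorem.

For $k\ge1$ and fixed $\xi$, $\det L_k(1)$ is a nonzero polynomial in $\nu$, so it vanishes on a null set. The set where $\cos\alpha_{iJ}=0$ for some resonant simplex is also null. A smooth map between spaces of equal dimension sends these sets to null sets.

Outside the last of these sets, the chain generated by $-\Gamma$ is irreducible on each end and can move from each tooth to a higher label. Its closed classes are therefore the two ends, so $\ker\Gamma=V$. ∎

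*Stability of triadic combs (proof of Theorem 3):* For $d=2$, the sign $\sigma_i=-1$ moves an oscillator by a quarter turn. This is the two-branch multistability of [1,2], seen in the doubled phase. It lets us choose $z_e$ independently of $m_e$. We take
$$
(m_0,z_0)=\tfrac1{16}(7,6),\qquad(m_n,z_n)=\tfrac1{16}(9,2).
$$
These vectors have equal length and different directions:
$$
m_e^2+z_e^2=\gamma:=\tfrac{85}{256},\qquad m_0m_n+z_0z_n=\tfrac{15}{17}\gamma<\gamma.\tag{8}
$$
This inequality is what makes the weights between the two ends decay. Without quarter turns the vectors would be parallel, and (8) could not hold.

Apply Lemma 1 with $K$ large and $c\le1/K$, and put $\sigma_i=1$ on the teeth. Since $h_e$ and $\Lambda$ are of order $K$, we have $e^{2\mathrm i\xi_i}=\sigma_i+O(1/K)$. For $J=(j,l)$ it follows that
$$
q_{iJ}q_{iJ}^{\mathsf T}=\tfrac12\operatorname{diag}(1+\sigma_j\sigma_l,\ 1-\sigma_j\sigma_l)+O(1/K).\tag{9}
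$$
On resonant triads, the same two diagonal entries approximate $\cos^2\alpha_{iJ}$ and $\sin^2\alpha_{iJ}$. The mass and the signed mass $N^{-1}\sum\sigma_i$ of end $e$ are within $O(1/K)$ of $m_e$ and $z_e$.

We verify the hypotheses of Lemma 2(b). Divide all operators by $K$, put $\eta=k\nu/K\le4/K$, and let $\operatorname{Re}\tau\ge1$. From here on, $C$ and the constants in $O(\cdot)$ are absolute.

We need one elementary estimate. If $S$ is a real symmetric $2\times2$ matrix with eigenvalues between absolute positive constants, and $0<\eta\le1$, then
$$
\|(\tau\eta R-S)^{-1}\|\le C\min\Big\{|\tau|,\ \frac1\eta,\ \frac1{|\tau|\eta^2}\Big\}.\tag{10}
$$
Indeed, $S^{-1/2}RS^{-1/2}=R/\sqrt{\det S}$. The norm is therefore at most $C\ell/D$, where $\ell=\sqrt{\det S}/\eta$ and $D=\min_\pm|\tau\pm\mathrm i\ell|\ge1$. The triangle inequality gives $\ell\le2|\tau|D$ and $|\tau|\le(1+\ell)D$, which proves (10).

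*Step 1: resonant weights.* The rows of $\Gamma$ and $G_0$ that belong to an end involve only that end. Modulo constants on it, (9) gives
$$
\Gamma=\gamma+O(1/K),\qquad G_0=m_e^2-z_e^2+O(1/K).
$$

Now let $y$ vanish on the ends. Let $i$ lie in tooth $a$, and write $2a=e+a'$ with $e\in\{0,n\}$. If $\bar y_{a'}$ is the mean of $y$ on tooth $a'$, then
$$
(\Gamma y)_i=\beta(m_e+z_e)(2y_i-\bar y_{a'})+O(\beta/K)\|y\|.
$$
The same formula holds for $G_0$, with $m_e-z_e$ in place of $m_e+z_e$.

The map $y\mapsto(2y_i-\bar y_{a'})_i$ has an inverse of norm at most one. Also,
$$
|\tau\gamma-(m_e^2-z_e^2)|\ge2z_e^2|\tau|,\qquad
|\tau(m_e+z_e)-(m_e-z_e)|\ge2z_e|\tau|.
$$
For large $K$, the block triangular operator $L_0(\tau)$ therefore has an inverse bounded independently of $N$ and $\tau$. The same holds for $s+\Gamma$ modulo $V$, using diagonal dominance on the teeth.

*Step 2: weights between the ends.* Nonresonant triads lying within the two ends have $k=n$ or $k=2n$. Let $\hat G_k$ and $\hat L_k$ be the operators on the ends obtained by keeping only triads within the ends. By (9), for $i$ in end $e$,
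$$
(\hat G_ky)_i=\Sigma_ey_i+(\text{a term constant on each end})+O(1/K)\|y\|.
$$
Here, with $e'$ the other end,
$$
\Sigma_e=\begin{cases}\operatorname{diag}(m_0m_n+z_0z_n,\ m_0m_n-z_0z_n),&k=n,\\[2pt]
\frac12\operatorname{diag}(m_{e'}^2+z_{e'}^2,\ m_{e'}^2-z_{e'}^2),&k=2n.\end{cases}
$$
These matrices are positive definite, and by (8) their norm is at most $\frac{15}{17}\gamma$.

Let $P$ average over each end against the stationary law of the chain $-\Gamma$, and let $Q=1-P$. Both commute with $\Gamma$, and $\|P\|=1$. On the range of $Q$ we have $\Gamma=\gamma+O(1/K)$. Therefore
$$
\|(Q\hat L_kQ)^{-1}\|\le C/|\tau|,\qquad Q\hat L_kP=O(1/K),\qquad P\hat L_kQ=O(1).
$$

On globally constant vectors, $\hat L_k=\tau\eta R$. Modulo these, the range of $P$ consists of the vectors $y=w\mathbf 1_{\mathcal C_n}$ with $w\in\mathbb C^2$. For such a vector, $\phi_{iJ}(y)$ equals $(k/n)w$ if $i\in\mathcal C_0$ and $-(k/n)w$ if $i\in\mathcal C_n$. So $P\hat G_kP$ acts on $w$ through a nonnegative combination $S$ of the matrices $qq^{\mathsf T}$. In particular $S$ is exactly real symmetric, and
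$$
S=\frac k{2n}(\Sigma_0+\Sigma_n)+O(1/K).
$$

The Schur complement on this two-dimensional space is $\tau\eta R-S+O(1/(K|\tau|))$. By the first bound in (10), it is invertible once $K$ exceeds an absolute constant. By the third bound and $\eta\ge1/(2K)$,
$$
\|\hat L_k(\tau)^{-1}\|\le CK^2/|\tau|.\tag{11}
$$
The requirements made on $K$ so far determine $K_1$.

*Step 3: weights involving the teeth.* For fixed $i$ and $k$, the pairs $J$ with $|k_{iJ}|=k$ that meet a tooth have total mass $O(\beta)$. The rows of $\Gamma$ that belong to teeth are also $O(\beta)$.

Suppose first that $k\in\{n,2n\}$. An oscillator of a tooth then has no pair $J$ inside the ends, because $n\nmid2a$. Hence
$$
L_k=\hat L_k\oplus\tau\eta R+O(\beta|\tau|),
$$
and (11) bounds the inverse when $c$ is small.

For any other $k\ge1$, suppose that $L_ky=f$, and put $\rho=\|f\|+\beta\|y\|$. On the ends, the splitting by $P$ and $Q$ gives $\|(\Gamma+\eta R)^{-1}\|\le C/\eta$. The restriction $y_{\rm ends}$ therefore satisfies $\|y_{\rm ends}\|\le C\rho/\eta$.

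Let $i$ lie in tooth $a$. If no pair $J$ inside the ends has $|k_{iJ}|=k$, then $\tau\eta Ry_i=f_i+O(\beta|\tau|)\|y\|$, and again $|y_i|\le C\rho/\eta$. Otherwise $k=|2a-ln|$ for some $l\in\{0,1,2\}$, so $k\ge n\kappa$. In that case
$$
(\tau\eta R-S_i)y_i=f_i+O(\beta|\tau|)\|y\|+O(1)\|y_{\rm ends}\|,
$$
where $S_i=N^{-2}\sum qq^{\mathsf T}$ is summed over these pairs. By (9) and $z_e<m_e$, the estimate (10) applies to $S_i$. Use its third bound on the first two terms and its second bound on the last term. This gives $|y_i|\le C\rho/\eta^2$.

We always have $\beta/\eta\le2Kn\beta\le2Kc$. In the last case we also have $\beta/\eta^2\le4K^2\beta/\kappa^2\le4K^2c$. For $c=c(K)$ small, the terms containing $\|y\|$ can thus be absorbed. This bounds $L_k(\tau)^{-1}$ independently of $N$ and $\tau$, and Lemma 2(b) applies. ∎

**Tetradic combs:** For $d=3$, a weight survives only when one frequency is the mean of the other three, and tripling modulo $n$ takes the place of doubling. Theorems 1 and 2 place the onset of states with several macroscopic clusters at $4K_c\approx8.65$, compared with $2K_c=4.5$ for triads. We have not proved that tetradic combs are stable.

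**Conclusion:** Under slow learning, the Hebbian simplicial model has a second critical coupling, $2^{d-1}$ times the desynchronization point. For states made of macroscopic clusters, the coupling limits the number of free frequencies. Beyond the second critical value it places no limit on the total number of frequencies, because thin clusters can support one another through simplices in arithmetic resonance. For strongly coupled triads, combs of this kind include attractors that persist as $N\to\infty$ at a fixed small learning rate.

We have not computed $K_1$, and the proof requires it to be much larger than $2K_c$. Whether stable triadic combs exist all the way down to $2K_c$ remains open, as does the size of their basins of attraction.

## References

[1] T. Tanaka and T. Aoyagi 2011 *Phys. Rev. Lett.* **106** 224101

[2] P. S. Skardal and A. Arenas 2019 *Phys. Rev. Lett.* **122** 248301

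[3] A. D. Kachhvah and S. Jalan 2022 *New J. Phys.* **24** 052002 (arXiv:2110.13553)

[4] A. A. Emelianova and V. I. Nekorkin 2023 arXiv:2311.06039

[5] P. Seliger, S. C. Young and L. S. Tsimring 2002 *Phys. Rev. E* **65** 041906

[6] R. Berner, E. Schöll and S. Yanchuk 2019 *SIAM J. Appl. Dyn. Syst.* **18** 2227

[7] R. Berner, J. Fialkowski, D. Kasatkin, V. Nekorkin, S. Yanchuk and E. Schöll 2019 *Chaos* **29** 103134 (arXiv:1904.06927)

[8] B. Kralemann, A. Pikovsky and M. Rosenblum 2013 *Phys. Rev. E* **87** 052904

[9] M. Komarov and A. Pikovsky 2013 *Phys. Rev. Lett.* **110** 134101

[10] E. Nijholt, J. L. Ocampo-Espindola, D. Eroglu, I. Z. Kiss and T. Pereira 2022 *Nat. Commun.* **13** 4849 (arXiv:2209.02740)

[11] S. Eydam and M. Wolfrum 2017 *Phys. Rev. E* **96** 052205

[12] Y. Schöhs, N. Thomé and K. Krischer 2026 arXiv:2601.06595

[13] *Cluster-mediated synchronization dynamics in globally coupled oscillators with inertia* 2025 arXiv:2510.22597

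[14] B. Reznick 1989 *Math. Ann.* **283** 431

[15] L. S. Pontryagin and L. V. Rodygin 1960 *Dokl. Akad. Nauk SSSR* **132** 537
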